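\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[breaklinks=true]{hyperref}
\usepackage[letterpaper]{geometry}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\bp}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\newtheorem{ex}[equation]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Model-free consistency without stability]{Model-free consistency without stability in sparse graph partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

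\begin{abstract}
A graph partitioning algorithm is \emph{structurally consistent} if it sends every convergent graph sequence to a convergent sequence of colored graphs. Diao, Guillot, Khare and Rajaratnam introduced this notion for dense graphs, as a common source of statistical consistency and of stability under perturbation. We show that for sparse graphs, under local convergence, a structurally consistent algorithm can have a limit that no stable algorithm attains.

For every supercritical sparse stochastic block model, and for a wider class of exchangeable models that includes random regular multigraphs, we construct a two-part algorithm that is structurally consistent along all locally convergent sequences. Any algorithm with the same limit on the model must reassign a fixed positive fraction of the vertices when an arbitrarily small fixed fraction of the edges is rewired at random. No local algorithm approximates this limit. For stochastic block models the threshold is sharp: such limits exist if and only if there is a giant component.

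The algorithm solves a sparse random Cauchy system over a finite field. It runs in polynomial time, given a fixed sequence of constants that depends on the model.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

In this paper, we ask whether a partitioning algorithm for sparse graphs that is consistent without any modeling assumption can always be made stable. The answer is no.

Two things are commonly asked of a clustering method. Its output should converge as the data grow, and it should change little when the data are perturbed. Classical results such as \cite{vLBB} prove convergence under a sampling model. Diao, Guillot, Khare and Rajaratnam \cite{DGKR} proposed a single model-free requirement in place of both, which they called \textit{structural consistency}: the colored output graphs should converge whenever the input graphs do. They developed this idea for dense graphs; see also \cite{JLMSS} for recent work on colored graphons. The algorithms they study threshold a continuous node-level statistic, and their Theorem A shows that such algorithms are stable vertex by vertex, provided the thresholds carry no mass.

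Most large networks are sparse. The sparse counterpart of the convergence of homomorphism densities is the local convergence of Benjamini and Schramm \cite{BS}, and structural consistency makes sense for it verbatim. The counterparts of node-level statistics are the \textit{local algorithms}, in which each vertex chooses its color from a bounded neighborhood and independent random seeds. These are both consistent and stable.

A consistent algorithm has stable \textit{statistics} by definition. It may still move many vertices after a small perturbation, for instance because it breaks ties erratically. Instability of this kind is harmless if another algorithm with the same limit avoids it. The real question is therefore the following.

\medskip
\noindent\textit{Can the limit of every structurally consistent algorithm be attained by a stable algorithm, or at least be approximated by local ones?}
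\medskip

We show that both fail on every supercritical sparse stochastic block model, including the Erd\H{o}s--R\'enyi graph of any mean degree greater than $1$.

To compare this with earlier work, recall that many structures in sparse random graphs are out of the reach of local or stable algorithms. Gamarnik and Sudan \cite{GS} and Rahman and Vir\'ag \cite{RV} proved this for local algorithms and large independent sets. Their argument grew into the theory of overlap gaps \cite{Gamarnik}, which also applies to shallow quantum circuits \cite{FGG}. Sparse random linear systems have well separated clusters of solutions \cite{AM}, although Gaussian elimination solves them. Closest to our work, Austin, Bowen and Shriver \cite{ABS} proved that uniformly random words of certain parity-check codes converge, along \textit{most} finite approximations of a free product of cyclic groups, to a process that is not a weak limit of factors of i.i.d.

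These results concern random instances. Structural consistency asks for much more: one algorithm must converge along \textit{every} convergent sequence, including those built by an adversary. For a fixed system of parity checks we know of no way to exclude long linear dependencies in an adversarial graph, and such dependencies can change the law of a random solution. Our algorithm draws some of the coefficients at random, which makes long dependencies unlikely on every graph. It then includes these coefficients in its output in such a way that they are as rigid as the unknowns. A competing algorithm therefore gains nothing by choosing the coefficients itself.

We borrow several ideas. The counting of roots in Lemma \ref{Ltail} is the one used to show that Goppa codes meet the Gilbert--Varshamov bound \cite[Chapter 12]{MS}. Lemma \ref{Lgap} combines the unique neighbor argument for expander codes \cite{SS} with the counting of trifurcations \cite{BK}. The interpolation at the end of the proof of Theorem \ref{Tmain} is the usual overlap gap argument. Measuring stability through couplings follows Varma and Yoshida \cite{VY}; its link with non-signaling algorithms appears in \cite{FY}.

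Section \ref{Sreview} recalls local convergence and defines the models. Section \ref{Salgorithm} describes the algorithm and proves that it is consistent. Section \ref{Srigid} shows that its outputs are rigid, and Section \ref{Sunstable} deduces the main results. Two standard estimates are proved in Appendix \ref{App}.

\subsection{Informal statements of results}

Our construction modifies any given algorithm $\cA_0$, for instance the one that puts all vertices in a single part. It selects a sparse set of vertices, assigns a rational function over a finite field to each of them by solving a linear system, and records these functions in one new, small part. It is designed to answer the question above, and is not meant as a practical clustering method.

\medskip
\noindent\textbf{Theorem \ref{Tconsistent}.} (See Section \ref{Sconsistent}.)
\textit{If $\cA_0$ is structurally consistent, then so is the modified algorithm, along all locally convergent sequences and with no bound on the degrees.}
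\medskip

Our main result concerns \textit{block models}: locally tree-like sparse random graphs with finitely many edge types, whose law is unchanged when edges of one type exchange endpoints (Definition \ref{Dmodel}). Such exchanges also provide the perturbation. They preserve every degree and the law of the graph. A block model is \textit{supercritical} if it has linearly many independent cycles.

\medskip
\noindent\textbf{Theorem \ref{Tmain}.} (See Section \ref{Sunstable}.)
\textit{For every supercritical block model, the parameters of the modified algorithm can be chosen so that the following holds for some $\delta>0$. Every algorithm with the same limit on the model recolors at least $\delta n$ of the $n$ vertices when any sufficiently small fixed fraction of the edges is rewired. Moreover, no algorithm of bounded range approximates this limit with high probability.}
\medskip

The competing algorithm may know the model, and its running time is not restricted. Algorithms of bounded range include local algorithms and constant-round quantum distributed algorithms. Our last result shows that supercriticality is the right hypothesis.

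\medskip
\noindent\textbf{Theorem \ref{Tthreshold}.} (See Section \ref{Sthreshold}.)
\textit{On a sparse stochastic block model, the limit of every structurally consistent algorithm is attained by a stable algorithm if and only if the model has no giant component. The same holds for approximation by local algorithms.}

\section{Review of sparse graph limits}\label{Sreview}

\subsection{Local convergence and structural consistency}

Graphs may have loops and multiple edges, both of which count as cycles. We write $B_G(v,r)$ for the subgraph induced by the vertices within distance $r$ of $v$. If all degrees are at most $d\ge 2$, it has at most $d^{r+1}$ vertices. If it is a tree, the components of $B_G(v,r)-v$ are the \textit{branches of depth $r$} at $v$; each is rooted at a neighbor of $v$. Colors and labels of vertices always come from finite sets. We write \textit{whp} for ``with probability tending to $1$''.

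Let $\mu$ be a probability measure on rooted, connected, locally finite graphs, possibly colored. A sequence of finite graphs $G_n$ with $|V(G_n)|\to\infty$ \textit{converges} to $\mu$ if, for each $r$, the law of the $r$-ball around a uniformly random vertex converges to the law of the $r$-ball around the root \cite{BS,AL}. We identify a finite graph with the law of its randomly rooted component, so that this is weak convergence. A sequence of random graphs is said to converge if it converges in probability to a nonrandom limit.

\begin{remark}\label{Rsmall}
In a convergent sequence, small sets have small neighborhoods. Given $r$ and $\eps$, there is $\eps'>0$ such that, for large $n$, every set of density at most $\eps'$ has an $r$-neighborhood of density at most $\eps$. Indeed, for some $d$, all but an $\eps/2$ fraction of the $r$-balls contain only vertices of degree at most $d$, and one can take $\eps'=\eps/(2d^{r+1})$.
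\end{remark}

\begin{definition}
A \textit{partitioning algorithm} $\cA$ assigns to each finite graph $G$ a random coloring $V(G)\to S$. We write $\cA(G)$ for the colored graph. The algorithm is \textit{structurally consistent} if $\cA(G_n)$ converges whenever $G_n$ converges.
\end{definition}

By interlacing sequences, the limit of $\cA(G_n)$ then depends only on the limit $\mu$ of $G_n$. We denote it by $\cA(\mu)$. Passing to almost surely convergent subsequences shows that $\cA(G_n)\to\cA(\mu)$ for random $G_n\to\mu$ as well.

\begin{definition}
An algorithm is \textit{local} if, for some $r$, the color of $v$ is a fixed function of the rooted ball $B_G(v,r)$ with i.i.d.\ seeds at its vertices. An algorithm $\cB$ has \textit{range $r$} if, for any graphs $G,G'$ on the same vertex set, the outputs $\cB(G)$ and $\cB(G')$ have the same law on the set of vertices at distance more than $r$ from all endpoints of the edges in which $G$ and $G'$ differ.
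\end{definition}

Local algorithms are structurally consistent and have bounded range. Bounded range is a non-signaling condition. It also holds for constant-round distributed algorithms that use vertex names, shared randomness or quantum communication \cite{GKM}.

\subsection{Block models and stability}

\begin{definition}\label{Dmodel}
A \textit{block model} is a sequence of random graphs $G_n$ on $\{1,\dots,n\}$ whose edges are divided into a fixed finite number of types. The edges of type $j$ form a list of $m_j$ ordered pairs (tail, head). We require the following.
\begin{enumerate}
\item Given the numbers $m_j$, the law of the lists is invariant under permuting the heads within each list.
\item For some $\beta>0$, whp $m_j\ge\beta n$ for all $j$.
\item The sequence $G_n$ converges to a measure $\mu$ carried by trees, and the degree of a uniformly random vertex is uniformly integrable.
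\end{enumerate}
The model is \textit{supercritical} if, for some $\eta>0$, the cycle rank $|E|-|V|+\#\{\text{components}\}$ of $G_n$ is at least $\eta n$ whp.
\end{definition}

Algorithms receive only the graph, without types or orientations. By (3), there is a constant $K_0$ such that whp $G_n$ has at most $K_0n$ edges.

\begin{ex}\label{Emodels}
Divide the vertices into finitely many blocks with limiting proportions $\pi_i>0$, and fix a symmetric nonnegative matrix $(p_{ij})$. In the \textit{sparse stochastic block model}, vertices in blocks $i$ and $j$ are joined independently with probability $p_{ij}/n$. We use its Poisson version. For each $i\le j$ with $p_{ij}>0$ there is a Poisson number of edges, whose tails and heads are independent and uniform in blocks $i$ and $j$. The means are chosen so that erasing loops and repeated edges gives exactly the usual model. This is a block model, and its limit is the Poisson branching process with mean matrix $(p_{ij}\pi_j)$. There is a giant component if and only if this matrix has spectral radius greater than $1$ \cite{BJR}.

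The configuration model for random $\Delta$-regular multigraphs, with edges oriented and listed at random, is a block model with one type. It is supercritical for $\Delta\ge3$.
\end{ex}

To perturb a block model, put each list in an independent uniformly random order. Pair its first edge with its second, its third with its fourth, and so on. For $\tau\in[0,1]$, let $G_n^\tau$ be obtained by exchanging the two heads in each of the first $\lfloor\tau m_j/2\rfloor$ pairs of type $j$. We call these edges \textit{switched}. Whp they have at most $2K_0\tau n$ endpoints. By condition (1), the joint law of $G_n^\tau$ and the orders equals that of $G_n$ and the orders.

A \textit{coupling} of $\cB(G_n)$ and $\cB(G_n^\tau)$ is a pair of colorings that have these two laws, conditionally on $G_n$ and the orders. The coupling may depend on both graphs.

\begin{definition}
An algorithm $\cB$ is \textit{stable} on a block model if, for every $\eps>0$ and all sufficiently small fixed $\tau>0$, there are couplings of $\cB(G_n)$ and $\cB(G_n^\tau)$ that whp differ at no more than $\eps n$ vertices.
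\end{definition}

\section{Partitioning by Gaussian elimination}\label{Salgorithm}

Fix $d\ge3$. The \textit{truncation} $H$ of a graph $G$ is obtained by deleting every edge that meets a vertex of degree greater than $d$. Unless stated otherwise, distances, balls and branches now refer to the truncation.

\subsection{Locally determined steps}

For an algorithm to be consistent, it suffices that the \textit{law} of its output on a bounded set can be computed locally. The output itself need not be.

\begin{definition}
A \textit{step} is a random rule that attaches a new label to each vertex of a labelled graph of maximum degree at most $d$, and that acts on the components separately and independently. It is \textit{locally determined} if for all $u$ and $\eps>0$ there is $R$ with the following property. For every set $U$ of at most $u$ vertices, the law of the new labels on $U$ is within $\eps$, in total variation, of a law that depends only on the isomorphism type of the labelled $R$-neighborhood of $U$, with the vertices of $U$ distinguished.
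\end{definition}

\begin{lemma}\label{Lstep}
Suppose that labelled graphs $G_n$ converge, and that a locally determined step is applied to their truncations. Then the graphs $G_n$, carrying both the old and the new labels, converge.
\end{lemma}

The proof is in Appendix \ref{App}.

\subsection{The algorithm}

The parameters are $d$, integers $s\ge M\ge1$, and a summable sequence $(\varphi_i)_{i\ge0}$ of positive numbers. Put
\[
h=3s,\quad \ell=8M\lceil\log_2d\rceil s,\quad N=4d^{h+1}+6h+1,\quad D=d^{2\ell+1},\quad \rho=\lfloor s/2\rfloor-1 .
\]
Let $q$ be a prime with $22D^5\le q\le44D^5$, and let $J$ be the set of odd integers in $[3,\rho]$. Given $\eps>0$, we take $s$ so large that
\begin{equation}\label{Eparams}
2^{\ell/(2M)-1}>(h+1)N,\qquad
\prod_{j\in J}2^{\lfloor j/(2M)\rfloor}\ge q^5,\qquad
d+1+\rho\,2^{\rho/(2M)}\le\eps\,2^{\lfloor\rho/M\rfloor}.
\end{equation}
This is possible. In the first inequality, the left side is at least $d^{4s}/2$. In the second, the logarithm of the left side is quadratic in $s$, whereas $\log q=O(s)$.

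Fix a set $\Theta\subset\F_q\setminus\{0\}$ of $D$ \textit{keys}. Fix also disjoint sets $P_\theta\subset\F_q\setminus\Theta$, one for each key $\theta$, each of size at least $q/(2D)$. Let $\Lambda$ be the set of rational functions
\begin{equation}\label{Elabel}
g(t)=\theta t+\frac{x_1}{t-\alpha_1}+\frac{x_2}{t-\alpha_2},
\qquad \theta\in\Theta,\quad \alpha_1,\alpha_2\in P_\theta,\quad x_1,x_2\in\F_q .
\end{equation}
Each $g\in\Lambda$ is nonzero and determines its key. A \textit{labeling} of $H$ assigns an element $g_v\in\Lambda\cup\{0\}$ to each vertex. We call $v$ \textit{blank} if $g_v=0$. The \textit{equation} at a nonblank vertex $w$ with key $\theta_w$ is
\begin{equation}\label{Echeck}
\sum_{v:\ \dist(v,w)\le\ell}\theta_w^{-6\dist(v,w)}\,g_v(\theta_w)=0 .
\end{equation}
Since $|\Lambda|\le q^5$, by \eqref{Eparams} we can fix an injective map $g\mapsto(n_j(g))_{j\in J}$ from $\Lambda$ to integer vectors with $1\le n_j(g)\le2^{\lfloor j/(2M)\rfloor}$.

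Given an algorithm $\cA_0$ and a graph $G$ on $n$ vertices, the algorithm $\cA$ first runs $\cA_0$. It then performs four steps on the truncation $H$, using fresh randomness.

\medskip
\noindent\textbf{Step 1: pruning.} Let $C_0$ be the set of vertices whose $M$-ball is a tree. Let $C_{i+1}$ be the set of $v\in C_i$ at which at least three branches of depth $M$ meet $C_i$. Put $\xi_i(G)=|C_i\setminus C_{i+1}|/n$. For each $i$, discard every vertex of $C_i\setminus C_{i+1}$ independently with probability $\min(1,\varphi_i/\xi_i(G))$, which we read as $1$ if $\xi_i(G)=0$. Let $C$ be what remains of $C_0$.

\medskip
\noindent\textbf{Step 2: keys.} Start with $Q=\emptyset$, and visit $C$ in a uniformly random order. Add $v$ to $Q$ if $Q$ has no vertex within distance $s$ of $v$. In that case give $v$ the first key $\theta_v$ not yet used within distance $2\ell$.

\medskip
\noindent\textbf{Step 3: elimination.} For each $v\in Q$, choose poles $\alpha_{v,1},\alpha_{v,2}$ independently and uniformly from $P_{\theta_v}$. Define $g_v$ by \eqref{Elabel}, with unknown coefficients $x_{v,1},x_{v,2}$, and leave the other vertices blank. The equations \eqref{Echeck} form a linear system $Lx=f$, with rows indexed by $Q$. Drop every row that belongs to the support of some vector $y$ with $y^TL=0$. The remaining rows are linearly independent, so they have a common solution. Choose one uniformly at random.

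\medskip
\noindent\textbf{Step 4: writing.} Consider each $v\in Q$ that has degree at least $2$, whose $\rho$-ball is a tree, and that has at least $2^{\lfloor j/M\rfloor}$ vertices at distance exactly $j$ for each $j\le\rho$. Mark $v$ and its neighbors. For each $j\in J$, also mark $n_j(g_v)$ uniformly chosen vertices at distance $j$ from $v$. Move all marked vertices into one new part.

\subsection{Structural consistency}\label{Sconsistent}

\begin{utheorem}\label{Tconsistent}
Let $\cA_0$ be structurally consistent, and let the parameters satisfy \eqref{Eparams}. Then $\cA$ is structurally consistent. On every graph with $n$ vertices, it differs from $\cA_0$ only by moving at most $\eps n$ vertices into one new part. Given $\varphi_0,\dots,\varphi_n$, Steps 1--4 take polynomially many arithmetic operations and random choices.
\end{utheorem}

The main point is that Step 3 is locally determined on every graph. Fix $H$, $Q$ and the keys. The entries of $L$ are
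\[
L_{w,(v,i)}=\frac{\theta_w^{-6\dist(v,w)}}{\theta_w-\alpha_{v,i}}\quad\text{if }\dist(v,w)\le\ell,
\]
and zero otherwise. For a vertex set $U$, call $y\in\F_q^Q$ a \textit{$U$-relation} if $(y^TL)_{(v,i)}=0$ for all $v\in Q\setminus U$ and $i=1,2$. A \textit{relation} is an $\emptyset$-relation.

Link two vertices of $Q$ if they are within distance $2\ell$, and call $y$ \textit{connected} if its support is connected by links. Any two rows in which a given column is nonzero are linked. Hence the restriction of a $U$-relation to a component of its support is again a $U$-relation.

\begin{lemma}\label{Ltail}
For each $w\in Q$ and each integer $k\ge0$, the probability that some connected $U$-relation has a support that contains $w$ and has more than $k$ elements is at most $q^{2|U|}2^{-k}$.
\end{lemma}

\begin{proof}
Fix a vector $y$ with support $\Sigma$, and let $v\in\Sigma\setminus U$. The keys in $B_H(v,\ell)$ are distinct and $y_v\ne0$. Therefore
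\[
t\longmapsto\sum_{z\in Q:\ \dist(v,z)\le\ell}\frac{y_z\,\theta_z^{-6\dist(v,z)}}{\theta_z-t}
\]
is a nonzero rational function with fewer than $D$ zeros. If $y$ is a $U$-relation, then both poles of $v$ are among these zeros. This has probability at most $(2D^2/q)^2$, independently for different $v$.

There are at most $(eD)^m$ connected sets of size $m$ containing $w$, and each is the support of at most $q^m$ vectors. Since $4eD^5/q\le1/2$, the required probability is at most
\[
\sum_{m>k}(eDq)^m\Big(\frac{2D^2}{q}\Big)^{2(m-|U|)}
\le q^{2|U|}\sum_{m>k}\Big(\frac{4eD^5}{q}\Big)^m\le q^{2|U|}2^{-k}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tconsistent}]
The $\rho$-balls around the vertices of $Q$ are disjoint, so the last inequality in \eqref{Eparams} bounds the new part. The sets $C_i$ stabilize within $n$ rounds, and Step 3 is Gaussian elimination. This gives the running time.

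Now let $G_n$ converge. Then $\cA_0(G_n)$ converges, and we show that each step preserves convergence.

For Step 1, membership in $C_i$ is decided by a ball of bounded radius. Hence $\xi_i(G_n)$ converges for each $i$. Since $\varphi_i>0$, so does the probability of discarding a vertex in round $i$. Consider the step that uses the limiting probabilities for $i<I$, and discards nothing for $i\ge I$. It is locally determined, so it preserves convergence. It can be coupled with Step 1 so that the two outputs differ on a set of expected density at most $\sum_{i\ge I}\varphi_i+o(1)$. Letting $I\to\infty$ and using Remark \ref{Rsmall}, we see that Step 1 preserves convergence.

Step 2 is locally determined by the argument of Nguyen and Onak \cite{NO}. The outcome at $v$ depends only on the chains that start at $v$, make jumps of length at most $2\ell$, and always jump to an earlier vertex. Such a chain with $i$ jumps exists with probability at most $D^i/i!$. Step 4 is also locally determined.

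It remains to treat Step 3. Let $|U|\le u$. Given the poles, the unknowns at $U$ are uniformly distributed on the projection of the solution space. By linear duality, this projection is defined by the equations
\begin{equation}\label{Eproj}
y^TLx=y^Tf,
\end{equation}
where $y$ runs over the $U$-relations supported on the retained rows. It suffices to take $y$ connected. If the support of $y$ has no vertex within distance $\ell$ of $U$, then $y$ is a relation among retained rows, so $y=0$.

By Lemma \ref{Ltail}, we can choose first $k$ and then $k'$, independently of the graph, so that the following statements hold with probability as close to $1$ as we wish.
\begin{enumerate}
\item Every connected $U$-relation whose support comes within distance $\ell$ of $U$ has support of size at most $k$.
\item Every connected relation whose support comes within distance $\ell+2\ell k$ of $U$ has support of size at most $k'$.
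\end{enumerate}
On this event, the equations \eqref{Eproj} can be found by listing the $U$-relations in (1), and using the relations in (2) to decide which of their rows were dropped. This recipe inspects only the graph, keys and poles within a bounded distance of $U$. Apply it also off the event, with all unknowns set to zero if the equations it produces are inconsistent. Averaging over the poles shows that Step 3 is locally determined. Lemma \ref{Lstep} completes the proof.
\end{proof}

\begin{remark}
The algorithms in \cite{DGKR} are deterministic. If running time is of no concern, $\cA$ can be made deterministic without changing its limits. For each $G$, choose an outcome of $\cA(G)$ that is closest to the mean of $\cA(G)$, in a fixed metric for weak convergence.
\end{remark}

\section{Rigidity of the partitions}\label{Srigid}

\subsection{The limit on a block model}

Every coloring of $G$ with the colors of $\cA$ determines a \textit{decoded labeling} of $H$, as follows. Call a vertex marked if it is in the new part. Suppose that $v$ is marked, has at least two marked neighbors, and has exactly $n_j(g)$ marked vertices at distance $j$ for all $j\in J$, where $g\in\Lambda$. Then $v$ receives the label $g$. All other vertices are blank.

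On an output of $\cA$, the patterns written in Step 4 are at distance at least $3$ from each other, and only their centers are marked vertices with two marked neighbors. Thus decoding recovers exactly the labels that were written.

Decoding has radius $\rho$. Consequently, if colorings $c$ of $G_n$ and $c'$ of $G_n^\tau$ decode to $g$ and $g'$, then
\begin{equation}\label{Edecode}
\#\{v:g_v\ne g'_v\}\le d^{\rho+1}\big(\#\{v:c(v)\ne c'(v)\}+\#\{\text{endpoints of switched edges}\}\big).
\end{equation}

\begin{definition}
Consider a labeling of $H$. If $B_H(v,2\ell)$ is a tree, a branch of depth $2\ell$ at $v$ is \textit{rich} if, for some $j\in[\ell-h,\ell]$, it contains more than $N$ nonblank vertices at distance exactly $j$ from $v$. The vertex $v$ is \textit{sound} if:
\begin{enumerate}
\item $B_H(v,2\ell)$ is a tree;
\item the nonblank vertices in $B_H(v,\ell)$ have distinct keys and satisfy \eqref{Echeck};
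\item $v$ is blank or has at least three rich branches.
\end{enumerate}
A vertex that is not sound is a \textit{defect}.
\end{definition}

\begin{prop}\label{Plimit}
For every supercritical block model and every $\eps>0$, there are parameters satisfying \eqref{Eparams} for which the following hold whp. At most $\beta n/4$ edges of $G_n$ lie outside its truncation. The labeling decoded from $\cA(G_n)$ has $o(n)$ defects. It has $(2\gamma+o(1))n$ nonblank vertices, for a constant $\gamma$ with $0<2\gamma<\beta/(4d)$.
\end{prop}

\begin{proof}
All estimates below hold whp. By uniform integrability, choose $d$ so that truncation deletes at most $\min(\beta,\eta)n/4$ edges. Choose $M\ge4/\eta$, and then $s$ so that \eqref{Eparams} holds and $\rho>4d/\beta$. Let $\xi_i$ be the limit of $\xi_i(G_n)$, and let $\varphi_i$ be the least integer power of $2$ that is at least $\max(\xi_i,2^{-i})$. As $\sum\xi_i\le1$, this sequence is summable.

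\smallskip
\noindent\textit{The set $C$ is large.} Delete from $H$ the $o(n)$ vertices outside $C_0$. Then repeatedly delete a vertex of degree at most $1$, or a run of $M$ consecutive vertices of degree $2$. The first operation preserves the cycle rank. The second lowers it by at most $1$, and occurs at most $n/M$ times. So the remaining graph has cycle rank at least $\eta n/4$.

None of its components is a cycle, because its vertices lie in $C_0$. Let $W$ be its set of vertices of degree at least $3$. Its cycle rank is at most $\sum_{v\in W}(\deg v-2)/2+|W|\le d|W|/2$, so $|W|\ge\eta n/(2d)$. At each vertex of $W$, at least three branches of depth $M$ meet $W$. Hence $W\subset C_i$ for all $i$, and $W\subset C$.

Every vertex of $C$ is within distance $s$ of $Q$. Thus the limiting density $2\gamma$ of $Q$ is positive.

\smallskip
\noindent\textit{Branches are rich.} Since $\varphi_i\ge\xi_i$, for each fixed $I$ the set $C$ differs from each of $C_I$ and $C_{I+1}$ on a set of expected density $O(\sum_{i\ge I}\varphi_i)+o(1)$. Letting $I\to\infty$, we see that all but $o(n)$ vertices of $C$ have three branches of depth $M$ that meet $C$. For any fixed $R$, therefore, all but $o(n)$ of the $R$-balls are trees in which every vertex of $C$ has this property. We work in such a ball, with $R$ large, centered at $v\in Q$.

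Root the tree at $v$. In each of three branches there is a vertex of $C$ within distance $M$. It has two further vertices of $C$ within distance $M$ in different subtrees below it, and so on. Generation $i$ of this binary tree has $2^{i-1}$ vertices, all within distance $iM$ of $v$, and none is an ancestor of another. In particular, $v$ meets the conditions of Step 4. The disjoint $\rho$-balls around such vertices have at least $\rho$ vertices each, so $2\gamma\le1/\rho<\beta/(4d)$.

Take $i=\ell/(2M)$. Each vertex $z$ of generation $i$ has a descendant in $C$ whose distance from $v$ lies in $(\ell-s-M,\ell-s]$. Within distance $s$ of this descendant is a vertex of $Q$. That vertex is still below $z$, because $\ell/2\ge3s$, and its distance from $v$ lies in $[\ell-h,\ell]$. We obtain $2^{i-1}$ distinct vertices of $Q$. By \eqref{Eparams}, more than $N$ of them are at the same distance from $v$, so the branch is rich.

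\smallskip
\noindent\textit{Few rows are dropped.} Suppose that $y$ is a nonzero relation, and that a sufficiently large neighborhood of its support $\Sigma$ is a tree in which every vertex of $\Sigma$ has three rich branches. Let $w$ be a leaf of the smallest subtree containing $\Sigma$, or its only vertex. Some rich branch at $w$ avoids $\Sigma$. It contains more than $N$ vertices $v\in Q$ at a common distance $j\ge\ell-h$ from $w$.

For each of them, the condition $(y^TL)_{(v,1)}=0$ says that $\alpha_{v,1}$ is a zero of
\[
t\longmapsto\sum_{z\in\Sigma:\ \dist(w,z)\le\ell-j}\frac{y_z\,\theta_z^{-6(j+\dist(w,z))}}{\theta_z-t}.
\]
This function is nonzero and has fewer than $d^{h+1}\le N$ zeros. But the poles $\alpha_{v,1}$ are distinct, because the keys $\theta_v$ are distinct and the sets $P_\theta$ are disjoint. This is a contradiction.

Hence, for each fixed $k$, only $o(n)$ rows belong to connected relations with support of size at most $k$. By Lemma \ref{Ltail}, larger connected relations involve at most $2^{-k}n$ rows in expectation. So only $o(n)$ rows are dropped. Finally, all but $o(n)$ labels are written in Step 4, and the proposition follows.
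\end{proof}

\subsection{One branch determines a label}

The next lemma explains the form of \eqref{Echeck}. It applies to arbitrary labelings, which need not share their keys, their poles, or even their sets of nonblank vertices.

\begin{lemma}\label{Lrigid}
Let $(H,g)$ and $(H',g')$ be labelled graphs of maximum degree at most $d$, with sound vertices $v$ and $v'$ respectively. Suppose that the same rooted labelled tree $T$ is a branch of depth $2\ell$ at both $v$ and $v'$, and that it is rich. Then $g_v=g'_{v'}$.
\end{lemma}

\begin{proof}
Choose $j\ge\ell-h$ so that $T$ has more than $N$ nonblank vertices $w$ at distance $j$ from $v$. For each such $w$, subtract the equation at $w$ in $H'$ from the equation at $w$ in $H$. The terms from $T$ cancel. After multiplying by $\theta_w^{6j}$, we obtain $F(\theta_w)=0$, where
\[
F(t)=\sum_{\substack{z\notin T\\ \dist_H(v,z)\le\ell-j}}t^{-6\dist_H(v,z)}g_z(t)\ -\sum_{\substack{z\notin T\\ \dist_{H'}(v',z)\le\ell-j}}t^{-6\dist_{H'}(v',z)}g'_z(t).
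\]
There are at most $2d^{h+1}$ terms. Multiplying by $t^{6h}$ and by the denominators of the labels turns $F$ into a polynomial of degree at most $N$. It vanishes at more than $N$ distinct keys, so $F=0$.

Define the degree of a rational function to be the degree of its numerator minus that of its denominator. If $g_v-g'_{v'}$ were nonzero, it would have degree at least $-4$, since its denominator has degree at most $4$. Every other nonzero term of $F$ has degree at most $1-6=-5$. This contradicts $F=0$.
\end{proof}

\section{Instability of structurally consistent limits}\label{Sunstable}

We can now state the main result.

\begin{utheorem}\label{Tmain}
Let $(G_n)$ be a supercritical block model with limit $\mu$. Let $\cA_0$ be a structurally consistent algorithm, and let $\eps>0$. There is a structurally consistent algorithm $\cA$, which differs from $\cA_0$ only by moving at most an $\eps$ fraction of the vertices into one new part, with the following properties.
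\begin{enumerate}
\item There are $\delta,\tau_0>0$ such that, for every algorithm $\cB$ with $\cB(G_n)\to\cA(\mu)$, every fixed $\tau\in(0,\tau_0]$, and every choice of couplings, the colorings $\cB(G_n)$ and $\cB(G_n^\tau)$ differ whp at $\delta n$ or more vertices. In particular, $\cB$ is not stable.
\item There is a neighborhood $\mathcal U$ of $\cA(\mu)$ such that no algorithm $\cB$ of bounded range satisfies $\cB(G_n)\in\mathcal U$ whp.
\end{enumerate}
One can take for $\cA$ the algorithm of Theorem \ref{Tconsistent}, with parameters depending only on the model and $\eps$. If $\cA_0$ uses one part, then $\cA$ uses two.
\end{utheorem}

The proof compares two estimates. If few labels change, then each switched edge accounts on average for a bounded number of changes. On the other hand, a positive fraction of the switched edges each force as many changes as we like.

\subsection{Two estimates on the number of changed labels}

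Fix the parameters and the constant $\gamma$ from Proposition \ref{Plimit}. Call a coloring \textit{$\tau$-accurate} if its decoded labeling has at most $\tau n$ defects, and has between $\gamma n$ and $\beta n/(4d)$ nonblank vertices. We need the usual fact that small subgraphs of a sparse random graph are almost forests. It is proved in Appendix \ref{App}.

\begin{lemma}\label{Lsparse}
There is $\delta_1>0$ such that whp every nonempty subgraph $Y$ of the truncation of $G_n$ with at most $\delta_1n$ vertices satisfies $|E(Y)|<(1+\frac1{30\ell})|V(Y)|$.
\end{lemma}

Put $\delta_0=\delta_1/(7\ell)$ and $K_1=2+2K_0d^{2\ell+1}$. In the next two lemmas, $H$ and $H'$ are the truncations of the original and the perturbed graph. The two colorings decode to $g$ and $g'$, and
\[
X=\{v:g_v\ne g'_v\}.
\]

\begin{lemma}\label{Lgap}
Fix $0\le\sigma\le\tau$. Whp, every pair of $\tau$-accurate colorings of $G_n$ and $G_n^\sigma$ satisfies
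\[
|X|\le3K_1\tau n\qquad\text{or}\qquad|X|>\delta_0n .
\]
\end{lemma}

\begin{proof}
Let $Z$ consist of the defects of both labelings, together with all vertices within distance $2\ell$ of an endpoint of a switched edge. This distance is the same in $H$ and $H'$, since switching preserves degrees. Whp $|Z|\le K_1\tau n$. Suppose that $3|Z|<|X|\le\delta_0n$.

Let $v\in X\setminus Z$. Its $2\ell$-ball is the same tree in $H$ and $H'$. The vertex $v$ is nonblank in at least one labeling, so it has three branches that are rich for that labeling. By Lemma \ref{Lrigid}, each of them contains a vertex of $X$. Join $v$ to one such vertex in each of these branches, by a path of length at most $2\ell$.

Let $Y\subset H$ be the union of these paths over all $v\in X\setminus Z$. Then $|V(Y)|\le7\ell|X\setminus Z|\le\delta_1n$. The vertices of $X\setminus Z$ have degree at least $3$ in $Y$, and every vertex of degree $1$ lies in $Z$. Therefore
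\[
|E(Y)|-|V(Y)|=\frac12\sum_{v\in V(Y)}(\deg_Yv-2)\ge\frac{|X\setminus Z|-|Z|}2>\frac{|X\setminus Z|}4\ge\frac{|V(Y)|}{28\ell}.
\]
This contradicts Lemma \ref{Lsparse}.
\end{proof}

\begin{lemma}\label{Lspread}
There is $\tau_1>0$ with the following property. Let $0<\tau\le\tau_1$, and let $\cB$ be an algorithm such that $\cB(G_n)$ is $\tau$-accurate whp. Then every coupling $(c,c')$ of $\cB(G_n)$ and $\cB(G_n^\tau)$ satisfies $|X|>3K_1\tau n$ whp.
\end{lemma}

\begin{proof}
Fix an integer $k$ with $\gamma k/4>3K_1$, and put $R=2\ell k$. Given the numbers $m_j$, the random orders are independent of $(G_n,c)$. They are also independent of $(G_n^\tau,c')$. In particular, both colorings are $\tau$-accurate whp.

\smallskip
\noindent\textit{Finding many isolated switches.} Call an edge of $H$ \textit{useful} if it has an endpoint $b$ with $g_b\ne0$ such that the branch at $b$ along this edge is rich. Fix one such endpoint for each useful edge. If $\tau\le\gamma/3$, there are at least $3(\gamma-\tau)n/2\ge\gamma n$ useful edges.

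Each useful edge is switched with probability $\tau+o(1)$, and its partner is then uniform among the other edges of its type. At most $\beta n/4$ edges lie outside $H$, and at most $\beta n/4$ edges meet a nonblank vertex. So, with probability at least $1/2-o(1)$, the partner lies in $H$ and has two blank endpoints. The expected number of switched pairs of this kind is thus at least $(1/2-o(1))\gamma\tau n$.

Discard such a pair if either of the following happens:
\begin{enumerate}
\item within distance $2R+2$ in $H$ of one of its edges, there is a cycle or an endpoint of any other switched edge;
\item within distance $R$ of one of its four endpoints, there is a defect of $g$ in $H$ or a defect of $g'$ in $H'$.
\end{enumerate}
Only $o(n)$ edges are near a short cycle. There are $O(n)$ pairs of nearby edges, and both edges of such a pair are switched with probability at most $\tau^2+o(1)$. There are $O(\tau n)$ edges near a defect of $g$, and each is switched with probability at most $\tau$. The same holds for $g'$, by conditioning on $(G_n^\tau,c')$. Hence the expected number of discarded pairs is at most $K_2\tau^2n+o(n)$, where $K_2$ does not depend on $\tau$ or $\cB$.

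Each of these counts, after conditioning on the relevant colored graph, changes by $O(1)$ under a transposition in one of the orders. By Azuma's inequality it is whp within $o(n)$ of its mean. Take $\tau_1=\min(\gamma/3,\gamma/(8K_2))$. Then whp at least $\gamma\tau n/4$ pairs remain.

\smallskip
\noindent\textit{Each remaining pair forces $k$ changes.} Write the pair as $ab$, $a'b'$, where $ab$ is useful with chosen endpoint $b$, and where $b,b'$ are both heads or both tails. In $H'$ these edges are replaced by $ab'$ and $a'b$. For $z\in\{a,b'\}$, let $T_z$ be the ball of radius $R$ around $z$ in $H$ with the two switched edges removed. By (1), it is a tree that is common to $H$ and $H'$. By (2), its vertices are sound for both labelings, and so is $b$. We root $T_z$ at $z$.

The branch at $b$ through $a$ in $H$ is rich, and it is also the branch at $b'$ through $a$ in $H'$. If it contains no vertex of $X$, then Lemma \ref{Lrigid} gives $g'_{b'}=g_b\ne0$. Since $g_{b'}=0$, it follows that $b'\in X$. In either case, one of the trees $T_z$ contains a vertex of $X$ at depth at most $2\ell$.

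Now let $v\in X\cap T_z$ have depth at most $R-2\ell$. It has three rich branches in one of the two labelled graphs. Only one branch at $v$ leads to the switched edge at $z$. So some rich branch consists of descendants of $v$ in $T_z$, and is a branch in both graphs. By Lemma \ref{Lrigid}, it contains a vertex of $X$, which is deeper than $v$ by at most $2\ell$. Repeating this, we find $k$ vertices of $X$ in $T_z$.

By (1), the trees belonging to different pairs are disjoint. Thus $|X|\ge k\gamma\tau n/4>3K_1\tau n$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{Tmain}]
By Theorem \ref{Tconsistent}, the algorithm $\cA$ is structurally consistent and its new part has the required size. Put $\tau_0=\min(\tau_1,\delta_0/(6K_1))$.

Being blank and being a defect are decided by colored balls of bounded radius. So Proposition \ref{Plimit} shows that, for each $\tau>0$, the limit $\cA(\mu)$ has a neighborhood $\mathcal U_\tau$ in which every finite colored graph is $\tau$-accurate.

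(1) Suppose that $\cB(G_n)\to\cA(\mu)$, and let $0<\tau\le\tau_0$. Then $\cB(G_n)$ and $\cB(G_n^\tau)$ are $\tau$-accurate whp. Lemmas \ref{Lgap} and \ref{Lspread} give $|X|>\delta_0n$ whp. The switched edges contribute at most $2K_0d^{\rho+1}\tau n\le\delta_0n/2$ to the right side of \eqref{Edecode}. The claim follows with $\delta=\delta_0/(2d^{\rho+1})$.

(2) Let $\mathcal U=\mathcal U_{\tau_0}$. Suppose that $\cB$ has range $r$ and that $\cB(G_n)\in\mathcal U$ whp. For a large integer $I$, consider the graphs $G_n^{i\tau_0/I}$, $0\le i\le I$, built from the same orders. By the definition of range, the outputs on two consecutive graphs can be coupled to agree outside the $r$-neighborhood of the edges in which the graphs differ. Glue these couplings to obtain colorings $c_0,\dots,c_I$. Whp all of them are $\tau_0$-accurate.

Let $X_i$ be the set on which the labelings decoded from $c_0$ and $c_i$ differ. By Remark \ref{Rsmall} and the bound \eqref{Edecode} for consecutive graphs, we can fix $I$ so large that whp
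\[
\big||X_{i+1}|-|X_i|\big|<\delta_0n/2\qquad(0\le i<I).
\]
By Lemma \ref{Lgap}, whp no $|X_i|$ lies in $(\delta_0n/2,\delta_0n]$. Since $X_0=\emptyset$, this forces $|X_I|\le\delta_0n/2$. But Lemmas \ref{Lgap} and \ref{Lspread} give $|X_I|>\delta_0n$ whp, a contradiction.
\end{proof}

\subsection{The threshold for stochastic block models}\label{Sthreshold}

\begin{utheorem}\label{Tthreshold}
Let $(G_n)$ be a sparse stochastic block model as in Example \ref{Emodels}, with limit $\mu$. Fix a finite set $S$ of at least two colors. For algorithms with colors in $S$, the following are equivalent.
\begin{enumerate}
\item The matrix $(p_{ij}\pi_j)$ has spectral radius at most $1$.
\item For every structurally consistent $\cA$, there is an algorithm $\cB$ that is stable on the model and satisfies $\cB(G_n)\to\cA(\mu)$.
\item For every structurally consistent $\cA$, the limit $\cA(\mu)$ lies in the closure of the set $\{\cB(\mu):\cB\text{ is local}\}$.
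\end{enumerate}
\end{utheorem}

\begin{proof}
Suppose that (1) fails. Then with positive probability the limiting branching process is infinite and has infinitely many ends. The number of components of $G_n$, divided by $n$, tends to the expected reciprocal of the size of the limit tree. Finite trees have cycle rank zero. Hence the cycle rank of $G_n$, divided by $n$, tends to
\[
\E_\mu\big[(\tfrac12\deg(o)-1)\,\mathbf 1_{\{\text{the tree is infinite}\}}\big],
\]
where $o$ is the root. This number is positive, because a unimodular infinite random graph has expected degree at least $2$, with equality only if it is almost surely a tree with one or two ends \cite[Theorems 6.1 and 6.2]{AL}. So the model is supercritical. Theorem \ref{Tmain}, applied with a constant algorithm $\cA_0$ on $|S|-1$ colors, shows that (2) and (3) fail.

Suppose that (1) holds. Then the limit tree is almost surely finite. In a finite colored graph, all vertices of a component are equally likely to be the root. Therefore, given that the underlying tree is $F$, the measure $\cA(\mu)$ consists of an automorphism-invariant random coloring $\nu_F$ of $F$ and an independent uniform root.

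Let $\cB$ color the components independently, using $\nu_F$ on each copy of a tree $F$ charged by $\mu$, and a fixed color elsewhere. Then $\cB(G_n)\to\cA(\mu)$ by the law of large numbers.

Given $\eps>0$, choose $r$ so that whp all but $\eps n/2$ vertices lie in components with at most $r$ vertices. Switching touches at most $2K_0\tau n$ of these components, and the others can be colored identically in both graphs. So $\cB$ is stable, which proves (2). Using $\nu_F$ only when $|V(F)|\le r$ gives a local algorithm, whose limit tends to $\cA(\mu)$ as $r\to\infty$. This proves (3).
\end{proof}

We close with a consequence for regular trees. Backhausz and Szegedy \cite{BaSz} call a process on the $\Delta$-regular tree \textit{universal} if it can be modeled on every large girth sequence of $\Delta$-regular graphs. They call it \textit{local} if it is a weak limit of factors of i.i.d. Hatami, Lov\'asz and Szegedy \cite[Section 7]{HLS} asked whether the Bernoulli graphing of this tree is a local-global limit of finite graphs.

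\begin{cor}
For every $\Delta\ge3$, there is a two-colored universal process on the $\Delta$-regular tree that is not local. The Bernoulli graphing of this tree is not a local-global limit of finite graphs.
\end{cor}

\begin{proof}
Apply Theorem \ref{Tmain} to the configuration model, with $\cA_0$ using one part. The process $\cA(\mu)$ is universal because $\cA$ is structurally consistent. Every factor of i.i.d.\ is a weak limit of factors of finite radius, and these are the limits of local algorithms. So $\cA(\mu)$ is not local, by part (2) of the theorem.

If finite graphs converged local-globally to the Bernoulli graphing, they would converge locally to the tree. Their colorings by $\cA$ would then be approximated by measurable colorings of the graphing, that is, by factors of i.i.d. This is impossible.
\end{proof}

\appendix

\section{Proofs of two standard estimates}\label{App}

\begin{proof}[Proof of Lemma \ref{Lstep}]
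Suppose first that the $G_n$ are nonrandom. Fix a rooted labelled ball $F$ of radius $r$ with $u$ vertices. Let $I_v$ be the indicator that $B_{G_n}(v,r)$, with its old and new labels, is isomorphic to $F$. Given $\eps>0$, choose $R$ as in the definition of a locally determined step, for sets of size at most $2u$.

The number $\E I_v$ is within $\eps$ of a fixed bounded function of the labelled ball $B_{G_n}(v,r+R+1)$. The average of this function over $v$ converges. As $\eps$ is arbitrary, the average of $\E I_v$ converges.

Now let $v,w$ be at distance more than $2r+2R+1$ in $G_n$, and suppose that both $r$-balls have $u$ vertices; otherwise $I_vI_w=0$ and one of the two indicators vanishes identically. The $R$-neighborhood of the union of the two balls is unchanged if we place them in two disjoint copies of the truncation. There the two indicators are independent and have the same means. Hence their covariance in $G_n$ is at most $2\eps$ in absolute value. By Remark \ref{Rsmall}, the remaining pairs $(v,w)$ form a vanishing fraction of all pairs. So the variance of the average of the $I_v$ tends to zero.

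Each unlabelled ball has finitely many labelings, so the limiting frequencies define a probability measure. By interlacing, it depends only on the limit of $G_n$. The case of random $G_n$ follows by conditioning along almost surely convergent subsequences.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lsparse}]
Condition on the tails and on the multiset of heads of each type, and assume that all $m_j\ge\beta n$. This fixes the degrees, and the heads are assigned by independent uniform permutations. Put $\omega=1/(30\ell)$, and take $\delta_1\le\beta/(4d)$.

Fix a set of $k\le\delta_1n$ vertices of degree at most $d$, and let $m=\lceil(1+\omega)k\rceil\le2k$. The set contains at most $dk$ tails and at most $dk$ heads. There are at most $2^{dk}$ ways to choose $m$ of these tails. When their heads are revealed one at a time, each falls in the set with conditional probability at most $dk/(\beta n-m)\le2dk/(\beta n)<1$. Thus the probability that some such set spans at least $(1+\omega)k$ edges is at most
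\[
\sum_{1\le k\le\delta_1n}\binom nk2^{dk}\Big(\frac{2dk}{\beta n}\Big)^{(1+\omega)k}
\le\sum_{1\le k\le\delta_1n}\Big(K\Big(\frac kn\Big)^{\omega}\Big)^k,
\]
where $K$ depends only on $d$, $\beta$ and $\omega$. If $K\delta_1^\omega\le1/2$, the sum tends to zero by dominated convergence. Vertices of degree greater than $d$ are isolated in the truncation, so the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} D.~Achlioptas and M.~Molloy. The solution space geometry of random linear equations. \textit{Random Structures Algorithms} 46 (2015).

\bibitem{AL} D.~Aldous and R.~Lyons. Processes on unimodular random networks. \textit{Electron. J. Probab.} 12 (2007).

\bibitem{ABS} T.~Austin, L.~Bowen and C.~Shriver. Algebraic dynamical systems from LDPC codes satisfy a strong negation of the weak Pinsker property. arXiv:2312.17387.

\bibitem{BaSz} \'A.~Backhausz and B.~Szegedy. On large-girth regular graphs and random processes on trees. \textit{Random Structures Algorithms} 53 (2018). arXiv:1406.4420.

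\bibitem{BS} I.~Benjamini and O.~Schramm. Recurrence of distributional limits of finite planar graphs. \textit{Electron. J. Probab.} 6 (2001).

\bibitem{BJR} B.~Bollob\'as, S.~Janson and O.~Riordan. The phase transition in inhomogeneous random graphs. \textit{Random Structures Algorithms} 31 (2007).

\bibitem{BK} R.~M.~Burton and M.~Keane. Density and uniqueness in percolation. \textit{Comm. Math. Phys.} 121 (1989).

\bibitem{DGKR} P.~Diao, D.~Guillot, A.~Khare and B.~Rajaratnam. Model-free consistency of graph partitioning. arXiv preprint, August 2016.

\bibitem{FGG} E.~Farhi, D.~Gamarnik and S.~Gutmann. The quantum approximate optimization algorithm needs to see the whole graph: a typical case. arXiv:2004.09002.

\bibitem{FY} N.~Fleming and Y.~Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv preprint, 2024.

\bibitem{Gamarnik} D.~Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. \textit{Proc. Natl. Acad. Sci. USA} 118 (2021).

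\bibitem{GS} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. \textit{Ann. Probab.} 45 (2017).

\bibitem{GKM} C.~Gavoille, A.~Kosowski and M.~Markiewicz. What can be observed locally? Round-based models for quantum distributed computing. In \textit{Proc. DISC}, 2009.

\bibitem{HLS} H.~Hatami, L.~Lov\'asz and B.~Szegedy. Limits of locally--globally convergent graph sequences. \textit{Geom. Funct. Anal.} 24 (2014). arXiv:1205.4356.

\bibitem{JLMSS} S.~Janson, T.~Y.~Y.~Lo, C.~McDiarmid, A.~Skeja and F.~Skerman. Graphon colourings and limits of graph partitions. arXiv:2610.38599.

\bibitem{vLBB} U.~von Luxburg, M.~Belkin and O.~Bousquet. Consistency of spectral clustering. \textit{Ann. Statist.} 36 (2008).

\bibitem{MS} F.~J.~MacWilliams and N.~J.~A.~Sloane. \textit{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{NO} H.~N.~Nguyen and K.~Onak. Constant-time approximation algorithms via local improvements. In \textit{Proc. FOCS}, 2008.

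\bibitem{RV} M.~Rahman and B.~Vir\'ag. Local algorithms for independent sets are half-optimal. \textit{Ann. Probab.} 45 (2017).

\bibitem{SS} M.~Sipser and D.~A.~Spielman. Expander codes. \textit{IEEE Trans. Inform. Theory} 42 (1996).

\bibitem{VY} N.~Varma and Y.~Yoshida. Average sensitivity of graph algorithms. \textit{SIAM J. Comput.} 52 (2023).

\end{thebibliography}

\end{document}
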